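\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{When Reciprocating Preferences Keep Colleges Truthful:\\
An Exact Condition for Admissions with a Common Exam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the admissions model of Liu and Chiu, each college ranks its applicants by a common exam score
plus its own bonus for being listed early, and deferred acceptance is then run. Liu and Chiu showed
that the outcome is the student-optimal stable matching for these rankings, and stated that no
college gains by misreporting its bonus once the students' lists are in. The latter statement is
false in general. We give a condition on the bonuses, testable in polynomial time, that is necessary
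and sufficient for each of the following to hold for all student populations, with lists taken as
submitted: the stable matching is unique; the outcome is Pareto efficient for students; no college
gains by any misreport of its ranking or by withholding seats. If each college's bonuses vary by less
than the full mark, and there are at least $2L-3$ colleges for lists of length at most $L$, the
condition says that the bonus schedules \emph{interlace} after being shifted by constants. With
bonuses of that size the condition is needed even to stop misreports of the single weight put on the
bonus, and if all quotas are at least two, no other stable rule can do without it. Finally, take any
finite menu of schedules that does not interlace and whose bonuses vary by less than half the full
mark. Markets using this menu realize every finite distributive lattice of stable matchings, and even
with tiny bonuses a college can trade a student near the bottom of the score range for one near the
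top.
\end{abstract}

\section{Introduction}
Centralized matching assigns students to colleges, pupils to schools and doctors to hospitals. Its
theory goes back to \citet{GS}, whose student-proposing \emph{deferred acceptance} (DA) algorithm
finds, for any strict preferences, a stable matching that every student likes at least as much as any
other stable matching. DA has three familiar weaknesses. There may be many stable matchings, the one
selected may be Pareto dominated for the students, and colleges may profit from misreporting.

In that theory a college's opinion of a student does not depend on the student's opinion of the
college. Many real systems are different: a student who lists a college early is favored there. The
Boston mechanism (BM) is the extreme case. \citet{LC} modelled the range between DA and BM by letting
each college $c$ mix a common exam score with a rank bonus $h_c$, using a weight $\alpha_c$ of its own
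choosing. They called the resulting rankings \emph{reciprocating preferences}, and stated two
guarantees for fixed student lists. Their Property~1, which we call LC1, says that the outcome is the
student-optimal stable matching for these preferences. Their Property~5, which we call LC5, says that
reporting $\alpha_c$ and $h_c$ truthfully is a dominant strategy for every college. Later work on
rank-dependent priorities has concentrated on the incentives of students (see
Section~\ref{sec:disc}).

In this paper we show that LC5 fails in general, and we determine exactly when stronger forms of both
guarantees hold for all student populations. One condition, the absence of a \emph{short displacement
cycle}, is equivalent to each of the following: uniqueness of the stable matching, Pareto efficiency
among all matchings, and truthfulness of colleges against arbitrary reports. This holds for every
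number of colleges, all quotas, every bound on list length and all non-increasing bonuses. Under any
one of three side conditions, for instance that all bonuses are strictly decreasing, the same condition
is necessary for truthful reporting of $(\alpha_c,h_c)$ alone. The condition can be tested in
polynomial time, and it has a closed form when bonuses vary by less than the full mark. For finite
menus of schedules that vary by less than half the full mark we also prove a dichotomy. Either all the
guarantees hold, or the model can simulate every ordinary admissions market.

Section~\ref{sec:ex} recalls how bonuses are used and gives the counterexample.
Section~\ref{sec:model} sets out the model, and Section~\ref{sec:prop} states the results.
Section~\ref{sec:eval} applies them to particular bonus schemes. Section~\ref{sec:disc} discusses their
scope and earlier work, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

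\section{Rank Bonuses in College Admissions}\label{sec:ex}
In Hong Kong's JUPAS system, as \citet{LC} describe it, a student lists up to 25 programmes. A
programme learns in which of five bands (positions 1--3, 4--6, 7--10, 11--14, 15--25) it was placed,
and decides for itself how much this counts. In Taiwan, points are deducted from a student's score
according to the position of the school on her list \citep{DPSS}.

Freedom to choose the weight creates room for manipulation. Take four colleges with one seat each and
the bonus $h(r)=110-10r$ used in the simulations of \citet{LC}. A student with score $f$ who lists $c$
in position $r$ has merit $(1-\alpha_c)f+\alpha_c h(r)$ there. Let $\alpha_{c_1}=1/2$, and let the
other weights be zero.

\begin{center}
\begin{tabular}{cclc}
student & score & list & merit at $c_1$\\ \hline
$u$ & 90 & $c_3$ & \\
$v$ & 80 & $c_4$ & \\
$s_1$ & 60 & $c_3,c_4,c_1,c_2$ & 70\\
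$s_2$ & 55 & $c_2,c_1$ & 72.5\\
$z$ & 45 & $c_3,c_1$ & 67.5
\end{tabular}
\end{center}

Students $u$ and $v$ take $c_3$ and $c_4$. With truthful reports, $c_1$ admits $s_1$ and $c_2$ admits
$s_2$. If $c_1$ reports the weight $1$, its ranking becomes $s_2,z,s_1$. It rejects $s_1$ in favor of
$z$. Then $s_1$ displaces $s_2$ at $c_2$, and $s_2$ comes to $c_1$. The true merit of its student has
risen from $70$ to $72.5$, contrary to LC5.

The proof of LC5 assumes, in its last lemma, that a student who reaches a college earlier has the
larger bonus there. Here $s_2$ reaches $c_1$ after $s_1$ but lists it higher.

\section{Bonus Schedules: A Model of Reciprocating Preferences}\label{sec:model}
There is a set $\mathcal C$ of $m$ colleges with quotas $q_c\ge1$, a full mark $F>0$, and a bound $L$
on list length with $2\le L\le m$. A \emph{population} is any finite set of students, each with a
score $f_s\in(0,F)$ and a strictly ordered list of at most $L$ colleges. As in LC1 and LC5, the view is
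ex post: a student's preference is her submitted list, and unlisted colleges are unacceptable to her.

College $c$ has a \emph{reciprocating factor} $\alpha_c\in[0,1]$ and a non-increasing function $h_c$.
It ranks a student $s$ who lists it in position $r$ by $(1-\alpha_c)f_s+\alpha_c h_c(r)$. Ties are
broken by score, and then by a fixed lottery order common to all colleges. We write $\succ_c$ for this
ranking of the applicants to $c$. The same ranking is obtained from the \emph{merit}
\[
 f_s+b_c(r),
\]
where $b_c=\frac{\alpha_c}{1-\alpha_c}h_c$ if $\alpha_c<1$. If $\alpha_c=1$, we let $b_c$ be a positive
multiple of $h_c$ whose nonzero gaps are all at least $F$. We call the non-increasing function
$b_c:\{1,\dots,L\}\to\mathbb R$ the \emph{schedule} of $c$. The \emph{spread} of a finite family of
schedules is $\Delta=\max_b\,(b(1)-b(L))$.

A matching $\mu$ assigns each student to a listed college or to none, within the quotas. A pair $(s,c)$
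\emph{blocks} $\mu$ if $s$ prefers $c$ to $\mu(s)$, and $c$ has a vacancy or holds a student below $s$
in $\succ_c$. A matching without blocking pairs is \emph{R-stable}. The mechanism runs
student-proposing DA, so its \emph{outcome} is the student-optimal R-stable matching.

For two sets $X,Y$ of applicants to $c$, we say that $X$ \emph{dominates} $Y$ if
\[
 |\{s\in X: s\succeq_c x\}|\ \ge\ |\{s\in Y: s\succeq_c x\}|\qquad\text{for every applicant }x.
\]
Then $c$ weakly prefers $X$ under every additive utility that is positive on applicants and agrees with
$\succ_c$. Two sets that dominate each other are equal. A college \emph{gains} from a misreport if its
new class dominates its truthful class and differs from it. A \emph{general report} of $c$ is any strict
ranking of any subset of its applicants, together with a quota of at most $q_c$.

\section{Properties of Matching with Rank Bonuses}\label{sec:prop}
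In the example, $s_1$ and $s_2$ can each displace the other by moving one place down their lists. The
next definition isolates this pattern. Indices in cyclic sequences are read modulo the length.

\begin{definition}
A \emph{displacement cycle} is a cyclic sequence $(c_i,f_i,a_i)_{i=1}^k$ of colleges, scores in $(0,F)$
and ranks in $\{1,\dots,L-1\}$, with repetitions allowed, such that
\begin{equation}\label{eq:cycle}
 f_{i-1}+b_{c_i}(a_{i-1}+1)\ >\ f_i+b_{c_i}(a_i)\qquad\text{for all }i.
\end{equation}
It is \emph{short} if $k+\max_i a_i\le m+1$.
\end{definition}

Shortness leaves enough colleges outside the cycle to fill the first $a_i-1$ places of a list. The
definition involves neither the population nor the quotas. Our main result is the following.

\begin{property}\label{prop:main}
For any colleges, quotas and schedules, the following are equivalent.
\begin{itemize}
\item[(a)] There is no short displacement cycle.
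\item[(b)] Every population has exactly one R-stable matching.
\item[(c)] In every population, the outcome is Pareto efficient for the students among all matchings.
\item[(d)] In every population, a student who changes her list without changing her own assignment
changes nobody's assignment.
\item[(e)] In every population, the truthful class of each college dominates every class that it can
obtain by a unilateral general report.
\item[(f)] In no population can a set of colleges change the outcome by general reports so that each
member's new class dominates its truthful class.
\end{itemize}
\end{property}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

Statements (b) and (c) strengthen the conclusion of LC1. Statement (e) allows many more deviations than
LC5 does, so one might hope that a weaker condition suffices when colleges can report only their
parameters. One might also hope to escape by replacing DA with another stable rule. The next result
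excludes both, under side conditions.

\begin{property}\label{prop:param}
Suppose that at least one of the following holds:
\begin{itemize}
\item[(A1)] every schedule is strictly decreasing;
\item[(A2)] $\Delta<F$;
\item[(A3)] every schedule is strictly decreasing or constant, and $m\ge2L-2$.
\end{itemize}
Then (a) is equivalent to
\begin{itemize}
\item[(g)] in no population does a college gain by unilaterally misreporting $(\alpha_c,h_c)$.
\end{itemize}
If (a) fails, the profitable misreport can be taken to keep $h_c$ and set $\alpha_c=0$ under (A1), and
to keep $h_c$ and set $\alpha_c=1$ under (A2). If, in addition to one of (A1)--(A3), all quotas are at
least two, then (a) is also equivalent to
\begin{itemize}
\item[(h)] statement (g) holds for some rule that always selects a matching that is R-stable for the
reported parameters.
\end{itemize}
\end{property}
\begin{proof} See Appendix~\ref{app:param}. \end{proof}

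Liu and Chiu take $h_c$ strictly decreasing. So (A1) covers their model when no factor is zero, and
(A3) covers all factors in $[0,1]$ when $m\ge2L-2$.

We next make condition (a) explicit.

\begin{definition}
A family of schedules \emph{interlaces up to rank} $\ell$ if there are a shift $t_b$ for each schedule
$b$, and common thresholds $\varphi_1,\dots,\varphi_{\ell-1}$, such that every $b$ in the family
satisfies
\[
 b(1)+t_b\ \ge\ \varphi_1\ \ge\ b(2)+t_b\ \ge\ \varphi_2\ \ge\ \cdots\ \ge\ \varphi_{\ell-1}\ \ge\
 b(\ell)+t_b .
\]
It \emph{interlaces} if this holds with $\ell=L$.
\end{definition}

\begin{property}\label{prop:inter}
\leavevmode
\begin{itemize}
\item[(i)] If the colleges' schedules interlace, then (a) holds.
\item[(ii)] Let $\Delta<F$. Then (a) holds if and only if, for every nonempty
$K\subseteq\mathcal C$, the schedules of the colleges in $K$ interlace up to rank $\min\{L,m-|K|+2\}$.
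\item[(iii)] Let $\Delta<F$ and $m\ge2L-3$. Then (a) holds if and only if the colleges' schedules
interlace.
\item[(iv)] For arbitrary schedules, (a) can be decided with $O(mL^2+L^5)$ additions and comparisons.
\end{itemize}
\end{property}
\begin{proof} See Appendix~\ref{app:inter}. \end{proof}

Suppose now that an authority fixes $L$ and $F$ and offers a menu of schedules, each of which any number
of colleges may adopt. A small departure from interlacing might be expected to do only small harm. In
the worst case this is not so, because the effect accumulates along a chain of colleges.

\begin{property}\label{prop:dich}
Let $\mathcal B$ be a finite menu of schedules with spread $\Delta<F/2$. If $\mathcal B$ interlaces,
then (b)--(g) hold for every set of colleges using schedules from $\mathcal B$. If it does not, then both
of the following hold.
\begin{itemize}
\item[(i)] For every ordinary college admissions market with strict preferences, there is a market with
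schedules from $\mathcal B$ whose R-stable matchings, ordered by the students' preferences, are
isomorphic to the stable matchings of the given market. It is larger by at most a factor that depends
only on $\mathcal B$ and $F$.
\item[(ii)] For every $\varepsilon\in(0,F/2-\Delta)$, there is a market with schedules from $\mathcal B$
and unit quotas in which some college admits a student with score $\Delta+\varepsilon$ when truthful. By
reporting $\alpha_c=1$ it admits instead a student with score $F-\Delta-\varepsilon$ who also lists it
higher.
\end{itemize}
\end{property}
\begin{proof} See Appendix~\ref{app:dich}. \end{proof}

Every finite distributive lattice is the lattice of stable matchings of some marriage market
\citep{Blair}, and counting the stable matchings of a marriage market is \#P-complete \citep{IL}. By (i),
both facts carry over to every non-interlacing finite menu with $\Delta<F/2$. For the second we take
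$\mathcal B$ and $F$ rational, so that the construction runs in polynomial time.

\section{Evaluation of Particular Bonus Schemes}\label{sec:eval}
For the most natural schemes the condition reduces to a simple test.

\begin{corollary}\label{cor}
\leavevmode
\begin{itemize}
\item[(i)] Condition (a) holds if $L\le3$, or if all colleges use the same schedule.
\item[(ii)] Let $L\ge4$, $\Delta<F$ and $b_c(r)=-\lambda_c r$ up to constants. Then (a) holds if and only
if
\[
 (L-3)\max_c\lambda_c\ \le\ (L-1)\min_c\lambda_c .
\]
\item[(iii)] Let $\Delta<F$. Suppose the ranks are divided into common bands, each of at least two
consecutive ranks, and every bonus depends only on the band. Then (a) holds if and only if all schedules
agree up to additive constants.
\end{itemize}
\end{corollary}
\begin{proof} See Appendix~\ref{app:cor}. \end{proof}

Thus LC5 is true for all schedules when lists have at most three entries, and the example of
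Section~\ref{sec:ex} shows that three cannot be replaced by four. For lists of length 25 and spread below
the full mark, linear bonuses are safe exactly when their slopes are within a factor $12/11$ of each
other. Bonuses based on the five JUPAS bands are then safe only if all programmes use the same gaps
between bands.

The harm need not shrink with the bonus. Take $L=4$, $F=100$, $h(r)=110-10r$, and allow only the factors
$0$ and $0.001$. This menu has spread about $0.03$ and does not interlace. By
Property~\ref{prop:dich}(ii), in some market a college replaces a student scoring $0.04$ by one scoring
$99.96$.

\section{Further Discussions}\label{sec:disc}
\noindent\textbf{A Rule for the Admissions Authority.}
The authority need not impose a single schedule. It can publish thresholds
$\varphi_1\ge\dots\ge\varphi_{L-1}$ and let each college choose its bonus for rank $r$ anywhere in
$[\varphi_r,\varphi_{r-1}]$, with no upper limit for $r=1$ and no lower limit for $r=L$. Every profile of
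such choices interlaces. For a college whose true schedule fits these brackets after a shift,
truthfulness is therefore optimal whatever the others choose within the brackets. By
Property~\ref{prop:dich}, every finite menu with $\Delta<F/2$ that is safe for all sets of colleges fits
some such brackets after shifts.

\medskip
\noindent\textbf{Scope.}
The results assume one exam score per student, and efficiency refers to the submitted lists. They do not
make truthful listing optimal for students. The necessity statements construct a bad population, in which
students may list fewer than $L$ colleges. They do not say that a typical population is bad. Outside
(A1)--(A3), condition (a) still implies (g), but we do not claim the converse.

\medskip
\noindent\textbf{Related Work.}
Mechanisms between DA and BM were studied after \citet{LC} by \citet{CK}, \citet{DPSS} and \citet{AP}.
The Taiwan mechanism of \citet{DPSS} is the closest to the present model. They compare deduction rules by
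their manipulability for students and study the students' equilibria. \citet{AP} study stability,
efficiency and student incentives for rules that compare priority classes and preference-rank classes
lexicographically. \citet{Eguchi} proves that a rank-monotone mechanism that is stable for the modified
priorities and strategy-proof for students must have the same outcomes as ordinary DA. \citet{EP} design
incentive-compatible assignments with report-dependent priorities, without imposing that stability. In
these papers the strategic agents are the students.

A second line of work studies acyclicity for fixed rankings. \citet{Ergin} characterizes the priorities
under which DA is efficient, group strategy-proof for students, and consistent. His theorem is the model
for the form of Property~\ref{prop:main}. It does not apply here, since it holds priorities fixed while
preferences vary. \citet{RT13} show that the absence of simultaneous cycles gives a unique stable
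matching, and \citet{RT17} relate acyclicity to strategy-proofness for both sides. \citet{GNY}
characterize the one-to-one markets with a unique stable matching, and \citet{CCP} the school choice
markets whose stable matching is unique and efficient.

The closest positive result is that of \citet{II}. They show that lists are acyclic, and DA is
efficient, when priorities are common basic points plus school-specific additional points with which
students' preferences are aligned. After shifting, interlacing schedules give a weak form of this
alignment. So the idea that such alignment yields uniqueness and efficiency is not ours. We go beyond
these works in three respects.
\begin{itemize}
\item Our condition is placed on the schedules alone, before any student is known, and it is necessary as
well as sufficient for each fixed set of colleges.
\item It also characterizes truthfulness of colleges. Under the hypotheses of
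Property~\ref{prop:param}, this includes misreports of one parameter and arbitrary stable rules. The last
point locates, within this model, the boundary of the theorem of \citet{Roth} that no stable rule makes
truthfulness dominant for colleges.
\item Property~\ref{prop:dich} gives a dichotomy over all finite menus with $\Delta<F/2$. Universality
results for other restricted preference classes are given by \citet{CR}.
\end{itemize}

Our proofs use several known devices: the counting argument for comparing two matchings \citep[see][]{RS},
rejection chains \citep{KP}, stable improvement cycles \citep{EE}, interrupting students \citep{Kesten},
and potentials for difference constraints. Splitting an agent into a chain of copies is also a familiar
device in stable matching reductions.

\section{Concluding Remarks}\label{sec:concl}
When colleges add their own rank bonuses to a common score, uniqueness, efficiency and truthfulness of
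colleges against general reports hold for all populations together, or fail together. Short displacement
cycles mark the boundary. Three questions remain.
\begin{enumerate}
\item What is the exact condition for (g) when none of (A1)--(A3) holds?
\item How often can a college gain in a random population when the schedules do not interlace?
\item Which schedules do colleges choose when they must announce them before students, who have
incomplete information, submit their lists?
\end{enumerate}

\appendix
\section*{Appendices}

\section{Proof of Property \ref{prop:main}}\label{app:main}
A \emph{filler} for $c$ is a student who lists only $c$ and whose score exceeds that of every student who
is not a filler. Such scores exist because $(0,F)$ is open. Under every schedule, a filler outranks all
non-fillers at $c$. So if $c$ has at most $q_c$ fillers, it holds them in every R-stable matching. A
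\emph{pad} is a college $c$ with $q_c$ fillers. No other student is ever assigned to a pad in an R-stable
matching.

\subsection{Sufficiency}
The main step is to extract a \emph{short} cycle. The difficulty is that a student on a cycle may list
other colleges of the cycle above her own.

\begin{lemma}\label{lem:key}
Let $\mu$ be R-stable. Let $s_1,\dots,s_k$ be a cyclic sequence of matched students, and put
$c_i=\mu(s_i)$. Suppose that, for every $i$, student $s_{i-1}$ lists $c_i$ strictly below $c_{i-1}$ and
$s_{i-1}\succ_{c_i}s_i$. Then a short displacement cycle exists.
\end{lemma}
\begin{proof}
We first remove ties. Order the students by score and then by lottery, and add $\varepsilon n$ to the
score of the $n$-th student from the bottom. For small $\varepsilon>0$ the scores stay in $(0,F)$, no
ranking $\succ_c$ changes, and all merit comparisons become strict.

Take a shortest sequence as in the statement. Its colleges are distinct. Indeed, if $c_i=c_j$ with
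$i\ne j$, and say $s_i\succeq_{c_i}s_j$, then $s_j,s_{j+1},\dots,s_{i-1}$ is a shorter such sequence.

Let $f_i$ be the score of $s_i$, and let $a_i$ be the position of $c_i$ on her list. Then $a_i\le L-1$,
since she lists $c_{i+1}$ later. Let $x_i=(x_{i,1},\dots,x_{i,a_i})$ be her list down to
$x_{i,a_i}=c_i$. Put $T_j=f_{j-1}+b_{c_j}(a_{j-1}+1)$. We claim that, for all $i,j$ and $p\le a_i$,
\begin{equation}\label{eq:inv}
 x_{i,p}=c_j\quad\Longrightarrow\quad f_i+b_{c_j}(p)<T_j .
\end{equation}
Since $b_{c_j}$ is non-increasing, $T_j$ is at least the merit of $s_{j-1}$ at $c_j$, and so exceeds that
of $s_j$. If $p=a_i$, then $j=i$ and the claim follows. If $p<a_i$, then $s_i$ prefers $c_j$ to her match.
Stability gives $s_j\succ_{c_j}s_i$, and the claim follows again.

Now forget the population. Call a cyclic sequence $(c_i,f_i,a_i,x_i)$ a \emph{system} if the $c_i$ are
distinct, $f_i\in(0,F)$, each $x_i$ is a list of $a_i\le L-1$ distinct colleges ending in $c_i$, and
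\eqref{eq:inv} holds with $T_j$ defined as above. A system exists. Take one of least length $k$.

Suppose that $x_{i,p}=c_j$ for some $p<a_i$. Then $j\ne i$. Keep only the entries $i+1,\dots,j$, and
replace entry $j$ by
\[
 \bigl(c_j,\ f_i,\ p,\ (x_{i,1},\dots,x_{i,p})\bigr).
\]
For each retained index other than $i+1$, the value of $T$ is unchanged. The value $T_{i+1}$ becomes
$f_i+b_{c_{i+1}}(p+1)$, which is at least its old value because $p<a_i$. Every instance of
\eqref{eq:inv} for the new sequence therefore follows from an instance for the old one. We have a shorter
system, a contradiction.

So for every $i$, the $a_i-1$ colleges preceding $c_i$ in $x_i$ lie outside $\{c_1,\dots,c_k\}$. Hence
$k+a_i-1\le m$. Taking $p=a_i$ in \eqref{eq:inv} gives \eqref{eq:cycle}.
\end{proof}

In the next two lemmas $\mu$ is R-stable, $\nu$ is any matching, and $A$ is the set of students who
strictly prefer $\mu$ to $\nu$. All members of $A$ are matched under $\mu$.

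\begin{lemma}\label{lem:inj}
If college $c$ is in no pair blocking $\nu$, there is an injection $\pi:\mu(c)\cap A\to\nu(c)\cap A$ with
$\pi(s)\succ_c s$ for all $s$.
\end{lemma}
\begin{proof}
Assume that $\mu(c)\cap A$ is nonempty. Its members prefer $c$ to their matches under $\nu$. So $c$ is full
under $\nu$, with students who outrank all of them. A student in $\nu(c)\setminus\mu(c)$ thus outranks a
member of $\mu(c)$. Since $\mu$ is R-stable, she belongs to $A$. Finally, as $c$ is full under $\nu$,
\[
 |\nu(c)\setminus\mu(c)|\ \ge\ |\mu(c)\setminus\nu(c)|\ \ge\ |\mu(c)\cap A|. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dom}
Assume (a). If no college other than $c$ is in a pair blocking $\nu$, then $\mu(c)$ dominates $\nu(c)$.
\end{lemma}
\begin{proof}
Combine the maps of Lemma~\ref{lem:inj} for the colleges other than $c$. This gives an injection
$\pi:A\setminus\mu(c)\to A$ with $\nu(\pi(s))=\mu(s)$ and $\pi(s)\succ_{\mu(s)}s$. Its image misses
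$\nu(c)$. Hence the paths $s,\pi(s),\pi^2(s),\dots$ that start at the students $s\in\nu(c)\cap A$ have no
repetitions and are pairwise disjoint. Each ends at a student $\sigma(s)\in\mu(c)\cap A$, and
$\sigma(s)\ne s$.

If $s\succ_c\sigma(s)$, the path read backwards from $\sigma(s)$ to $s$ satisfies the hypothesis of
Lemma~\ref{lem:key}, contrary to (a). So $\sigma(s)\succ_c s$. Extend $\sigma$ by the identity on
$\nu(c)\cap\mu(c)$. This set is disjoint from $A$, so $\sigma$ remains an injection into $\mu(c)$.

Fix an applicant $x$. If $\sigma$ is defined on every $s\in\nu(c)$ with $s\succeq_c x$, it gives the
required inequality for $x$. Otherwise one such $s$ strictly prefers $c$ to $\mu(s)$. Then $\mu(c)$
consists of $q_c$ students who outrank $s$, and the inequality holds again.
\end{proof}

\noindent\emph{(a) implies (b) and (e).}
For two R-stable matchings, apply Lemma~\ref{lem:dom} in both directions to every college. This gives
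(b). If $c$ makes a general report, no other college is in a pair blocking the resulting outcome. So
Lemma~\ref{lem:dom} also gives (e).

\medskip
To \emph{freeze} a student at a matching is to delete her if she is unmatched, and otherwise to replace
her by a filler for her college, who takes her seat. Freezing preserves R-stability.

\medskip
\noindent\emph{(b) implies (d).}
Freeze the student at the outcomes before and after her change of list. Her assignment is the same in both,
so we obtain two R-stable matchings of one population. They coincide.

\medskip
\noindent\emph{(b) implies (c).}
Suppose that $\nu$ Pareto dominates the outcome $\mu$. Let $B\ne\emptyset$ be the set of students who move.
A college that a member of $B$ enters is full under $\mu$, by stability. So at every college at least as
many students leave as enter. In total $|B|$ students enter and at most $|B|$ leave, so equality holds at
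every college. Thus all of $B$ is matched under $\mu$, and every college in $K=\mu(B)$ is entered.

For $c\in K$, let $s(c)$ be the best student for $c$ among those members of $B$ who prefer $c$ to their
match under $\mu$. The map $c\mapsto\mu(s(c))$ sends $K$ to itself and has no fixed point. Choose a cycle of
this map, and move $s(c)$ to $c$ for each $c$ on it. This gives a matching $\mu'\ne\mu$ with the same class
sizes, in which nobody is worse off.

Freeze all students outside $B$. Then $\mu$ stays R-stable, and we claim that $\mu'$ is R-stable too. If
$s\in B$ prefers $c$ to $\mu'(s)$, she prefers $c$ to $\mu(s)$. So $c$ is full, and its members under $\mu$
outrank $s$. Its only possible new member is $s(c)$, who outranks $s$ by choice. This proves the claim and
contradicts (b).

\medskip
\noindent\emph{(a) implies (f).}
Let $\mu$ be the truthful outcome. Suppose that a set $K$ of colleges obtains $\nu$, with $\nu(c)$
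dominating $\mu(c)$ for all $c\in K$. We claim that for each $s\in A$, with $c=\mu(s)$, some
$s'\in\nu(c)\cap A$ has $s'\succ_c s$. For $c\notin K$ this is Lemma~\ref{lem:inj}. For $c\in K$, use
dominance with $x=s$. Since $s\in\mu(c)\setminus\nu(c)$, some $s'\in\nu(c)\setminus\mu(c)$ outranks $s$, and
$s'\in A$ by stability of $\mu$.

If $A$ were nonempty, a cycle of the map $s\mapsto s'$, read backwards, would satisfy the hypothesis of
Lemma~\ref{lem:key}. So $A$ is empty, and (c) gives $\nu=\mu$.

\subsection{Necessity}\label{app:nec}
\begin{lemma}\label{lem:min}
A short displacement cycle of least length $k$ has distinct colleges and distinct ranks, and
$2\le k\le L-1$.
\end{lemma}
\begin{proof}
Length one is impossible, because schedules are non-increasing. Let $i\ne j$. If $c_i=c_j=c$, and say
$f_i+b_c(a_i)\ge f_j+b_c(a_j)$, then the entries $j,\dots,i-1$ form a displacement cycle. If $a_i=a_j$, and
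say $f_j\ge f_i$, then the entries $i+1,\dots,j$ form one. In both cases the new cycle is short and has fewer
entries. Distinct ranks give $k\le L-1$.
\end{proof}

Suppose that (a) fails, and take a cycle as in Lemma~\ref{lem:min}. Build the \emph{base population} as
follows. Make the $m-k$ colleges outside the cycle into pads. Give each $c_i$ exactly $q_{c_i}-1$ fillers,
which leaves it one free seat. Add a student $s_i$ with score $f_i$ who lists $a_i-1$ pads, then $c_i$, then
$c_{i+1}$. There are enough pads because the cycle is short. By \eqref{eq:cycle},
$s_{i-1}\succ_{c_i}s_i$. Whenever we add students below, the fillers' scores are taken above theirs too.

Let $\mu^+$ assign every $s_i$ to $c_i$, and let $\mu^-$ assign every $s_i$ to $c_{i+1}$. Both are
R-stable, so (b) fails. The outcome is $\mu^+$.

We record how one college controls the others. Fix $i$, allow $c_i$ any report and any number of free seats,
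and allow extra students who list only pads and $c_i$. For $j\ne i$, only $s_{j-1}$ and $s_j$ compete for the
free seat of $c_j$. Going around the cycle from $c_{i+1}$ to $c_{i-1}$, we find that in every matching that
is stable for the reports:
\begin{itemize}
\item[(F1)] if $s_i$ is assigned to $c_i$, then every $s_j$ is assigned to $c_j$;
\item[(F2)] otherwise $c_j$ holds $s_{j-1}$ for every $j\ne i$, and $c_i$ is the only college left for
$s_{i-1}$.
\end{itemize}

If $c_1$ omits $s_1$ from its ranking, then by (F2) it receives $s_k$ in place of $s_1$, and so gains. Hence
(e) and (f) fail.

Next, add a student $z$ who lists $a_1-1$ pads and then $c_1$. Give her a score slightly above $f_1$, so that
$s_k\succ_{c_1}z\succ_{c_1}s_1$. Now $s_1$ cannot hold $c_1$, since $z$ would block. By (F2) the outcome is
$\mu^-$, with $z$ unmatched. It is Pareto dominated by $\mu^+$, so (c) fails. If $z$ submits the empty list,
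she stays unmatched and the outcome becomes $\mu^+$. So (d) fails. \qed

\section{Proof of Property \ref{prop:param}}\label{app:param}
We know that (a) implies (e). Clearly (e) implies (g), and (g) implies (h). Suppose that (a) fails, and take a
cycle as in Lemma~\ref{lem:min}. We shall find an index $i$, a rank $\rho\le\min\{L,m-k+1\}$, a score
$y\in(0,F)$ and a false schedule $b'$ such that, with $b=b_{c_i}$,
\begin{align}
 y+b(\rho)&<f_i+b(a_i),\label{eq:t1}\\
 f_i+b'(a_i)&<y+b'(\rho)<f_{i-1}+b'(a_{i-1}+1).\label{eq:t2}
\end{align}

\emph{Under (A1).} The ranks are distinct, so there is an $i$ with $a_{i-1}>a_i$. Then \eqref{eq:cycle} gives
$f_{i-1}>f_i$. Put $\rho=a_i+1\le a_{i-1}$ and $y=f_i+\varepsilon$. For small $\varepsilon>0$,
\eqref{eq:t1} holds because $b$ is strictly decreasing, and \eqref{eq:t2} holds with $b'=0$. This is the
report $\alpha_{c_i}=0$.

In the other two cases, choose $i$ with $f_i$ largest. Then \eqref{eq:cycle} gives $b(a_{i-1}+1)>b(a_i)$, and
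in particular $a_{i-1}+1<a_i$.

\emph{Under (A2).} Add a common nonnegative constant to the scores of the cycle, so that $\Delta<f_i<F$. Put
$\rho=a_{i-1}+1$ and take $0<y<\min\{f_{i-1},f_i-\Delta\}$. Then \eqref{eq:t1} holds. The report
$\alpha_{c_i}=1$ has $b'(\rho)-b'(a_i)\ge F$, which with $y<f_{i-1}$ gives \eqref{eq:t2}.

\emph{Under (A3).} The schedule $b$ is not constant, so it is strictly decreasing. Put $\rho=a_i+1$. This is
allowed because $a_i\le L-1\le m-k$. Let $y=f_i+\varepsilon$, and let $b'$ agree with $b$ except that
$b'(\rho)=b(a_i)-\varepsilon/2$. For small $\varepsilon>0$, the schedule $b'$ is strictly decreasing and
\eqref{eq:t1} holds, while \eqref{eq:t2} follows from \eqref{eq:cycle}. The college reports $b'$ through the
parameters $(1/2,b')$.

\medskip
Add to the base population of Appendix~\ref{app:nec} a student $z$ with score $y$, who lists $\rho-1$ pads and
then $c_i$. Apart from fillers, the true ranking of $c_i$ is $s_{i-1},s_i,z$, and its false ranking is
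$s_{i-1},z,s_i$. Under the true ranking, $\mu^+$ is still R-stable and is the outcome. Under the false ranking,
$s_i$ cannot hold $c_i$, since $z$ would block. By (F2), $c_i$ receives $s_{i-1}$ and gains. So (g) fails.

Now let $q_{c_i}\ge2$. Remove one filler of $c_i$, so that it has two free seats. Add a student $z'$ with the
same list as $z$ and a slightly lower score that still satisfies \eqref{eq:t1} and \eqref{eq:t2}.

The true ranking is $s_{i-1},s_i,z,z'$. In every R-stable matching $s_i$ holds $c_i$, because she is among its
top two non-fillers and lists only pads above it. By (F1), the two seats go to $s_i$ and $z$. The false ranking
is $s_{i-1},z,z',s_i$. In a matching that is stable for it, $s_i$ cannot hold $c_i$, since $z$ or $z'$ would
block. By (F2), the two seats go to $s_{i-1}$ and $z$. So $c_i$ gains whichever stable matchings are selected,
and (h) fails. \qed

\section{Proof of Property \ref{prop:inter}}\label{app:inter}
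A \emph{loop} in a finite family of schedules is a cyclic sequence $(b_i,a_i)_{i=1}^k$ of schedules from the
family and ranks in $\{1,\dots,L-1\}$. Its \emph{steps} are $g_i=b_i(a_{i-1}+1)-b_i(a_i)$. It is
\emph{positive} if $G=\sum_i g_i>0$. Inequality \eqref{eq:cycle} reads $f_i-f_{i-1}<g_i$. So every
displacement cycle gives a positive loop.

\begin{lemma}\label{lem:pot}
Let $2\le\ell\le L$. A family of $n$ schedules fails to interlace up to rank $\ell$ if and only if it has a
positive loop with all ranks below $\ell$. In that case it has such a loop of length at most
$\min\{n,\ell-1\}$.
\end{lemma}
\begin{proof}
Put $W(b,b')=\max_{a<\ell}\,[\,b'(a+1)-b(a)\,]$. Given the shifts, thresholds exist exactly when
$\min_b(b(a)+t_b)\ge\max_b(b(a+1)+t_b)$ for all $a<\ell$. This says that $t_b-t_{b'}\ge W(b,b')$ for all
$b,b'$. These inequalities are solvable exactly when no closed walk has positive total $W$-weight. Necessity
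follows by summing. For sufficiency, let $t_b$ be the largest weight of a walk starting at $b$. Since
\[
 G=\sum_i\,[\,b_{i+1}(a_i+1)-b_i(a_i)\,],
\]
a closed walk of positive weight exists exactly when a positive loop with ranks below $\ell$ does.

A closed walk of positive weight contains a simple cycle of positive weight. So a shortest such loop has length
at most $n$. If it had $a_i=a_j$ with $i\ne j$, the entries $i+1,\dots,j$ and $j+1,\dots,i$ would form two
shorter loops with the same steps, and one would be positive. So its length is also at most $\ell-1$.
\end{proof}

\begin{lemma}\label{lem:run}
Let a family with spread $\Delta$ have a positive loop, and let $U>\Delta$. After deleting some entries of the
loop, there are numbers $g'_i<g_i$, one for each step of the resulting loop, with the following properties.
Their total is positive. When they are extended periodically, every sum of consecutive terms exceeds $-U$.
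\end{lemma}
\begin{proof}
Among the positive loops obtainable by deleting entries, take a shortest one, with length $k$ and total $G$.
Every single step of any loop is at least $-\Delta$. Suppose that $g_{u+1}+\dots+g_v<-\Delta$, where
$2\le v-u\le k-1$. Deleting the entries $u+1,\dots,v-1$ replaces this sum by a single step, and so increases $G$.
This contradicts minimality. Hence every sum of fewer than $k$ consecutive steps is at least $-\Delta$.

Put $g'_i=g_i-\eta$, where $0<k\eta<\min\{G,U-\Delta\}$. A sum of consecutive $g'_i$ consists of full turns,
each positive, and a remainder that is at least $-\Delta-k\eta>-U$.
\end{proof}

\begin{lemma}\label{lem:real}
Let $\Delta<F$. If the colleges' schedules have a positive loop with $k+\max_i a_i\le m+1$, then a short
displacement cycle exists.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:run} with some $U\in(\Delta,F)$. Deleting entries preserves the bound on
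$k+\max_i a_i$. Define
\[
 f_i=U+\min_{j\ge0}\,\bigl(g'_i+g'_{i-1}+\dots+g'_{i-j+1}\bigr),
\]
where the sum is zero for $j=0$. The minimum is attained because a full turn is positive. Then
$0<f_i\le U<F$, and $f_i\le f_{i-1}+g'_i<f_{i-1}+g_i$.
\end{proof}

\noindent\emph{Part (i).} By Lemma~\ref{lem:pot} there is no positive loop, and hence no displacement cycle.

\medskip
\noindent\emph{Part (ii).} If (a) fails, let $K$ be the set of colleges of a cycle as in Lemma~\ref{lem:min}.
Then $|K|=k$, and all ranks of the cycle are below $\min\{L,m-k+2\}$. By Lemma~\ref{lem:pot}, the schedules of
$K$ do not interlace up to that rank. Conversely, if some $K$ fails the test, Lemma~\ref{lem:pot} gives a
positive loop with $k\le|K|$ and all $a_i\le m-|K|+1$. Lemma~\ref{lem:real} applies.

\medskip
\noindent\emph{Part (iii).} If the schedules do not interlace, Lemma~\ref{lem:pot} gives a positive loop with
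$k+\max_i a_i\le2L-2\le m+1$, and Lemma~\ref{lem:real} applies. The converse is part (i).

\medskip
\noindent\emph{Part (iv).} Compute $w(a,a')=\max_c\,[\,b_c(a+1)-b_c(a')\,]$ for all $a,a'<L$. This takes
$O(mL^2)$ operations. For a rank sequence $a_0,\dots,a_{k-1}$, put $v_0=F$ and
$v_i=\min\{F,\,v_{i-1}+w(a_{i-1},a_i)\}$. Call the sequence \emph{feasible} if all $v_i$ are positive and
$v_{k-1}+w(a_{k-1},a_0)>F$.

The ranks of a displacement cycle are feasible when it is indexed so that $f_0$ is the largest score. Indeed,
induction gives $v_i\ge f_i+F-f_0>0$, and we have $f_{k-1}+w(a_{k-1},a_0)>f_0$. Conversely, a feasible sequence
gives a displacement cycle: take colleges attaining the maxima in $w$, and scores $f_i=v_i-(i+1)\eta$ for small
$\eta>0$.

By Lemma~\ref{lem:min}, it therefore suffices to search, for each $R\le L-1$ and each $a_0\le R$, for a feasible
sequence with ranks at most $R$ and length at most $\min\{L-1,m+1-R\}$. The recursion is monotone in
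$v_{i-1}$. So for each pair $(i,a_i)$ we keep only the largest value of $v_i$ reachable through positive values.
This costs $O(L^3)$ operations for each of the $O(L^2)$ pairs $(R,a_0)$. \qed

\section{Proof of Property \ref{prop:dich}}\label{app:dich}
If $\mathcal B$ interlaces, apply Properties~\ref{prop:inter}(i) and~\ref{prop:main}, and recall that (e) implies
(g). Suppose that it does not. By Lemma~\ref{lem:pot} it has a positive loop. Some step is positive, so
$b^*(a+1)>b^*(a')$ for some $b^*\in\mathcal B$ and $2\le a+1<a'\le L-1$. Hence $L\ge4$ and $b^*(2)>b^*(L-1)$.

The markets below contain $L$ pads with one seat each. A college whose schedule is not specified uses any member
of $\mathcal B$. The following construction lets one student's displacement cause that of another, even one with
a much higher score.

\begin{lemma}[Relay]\label{lem:relay}
Let $X$ and $Y$ be students with $f_X>\Delta$ and $f_Y+\Delta<U<F$. One can add one-seat colleges
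$e_0,\dots,e_{N+1}$ with schedules from $\mathcal B$, and students $t_0,\dots,t_N$, where $t_j$ lists some pads,
then $e_j$, then $e_{j+1}$, such that the following holds. Let $X$ list $e_0$ last, let $Y$ list $e_{N+1}$ first,
and let there be no other applications to these colleges. Then every R-stable matching has one of two forms:
\begin{itemize}
\item \emph{at rest:} $X$ holds a college that she prefers to $e_0$, every $t_j$ holds $e_j$, and $Y$ holds
$e_{N+1}$;
\item \emph{shifted:} $X$ holds $e_0$ and every $t_j$ holds $e_{j+1}$, so $Y$ does not hold $e_{N+1}$.
\end{itemize}
In neither form is any $e_j$ in a blocking pair. The number $N$ is bounded in terms of $\mathcal B$ and $U$ alone.
\end{lemma}
\begin{proof}
Take the loop $(b_j,a_j)$ and the numbers $g'_j$ of Lemma~\ref{lem:run}, extended periodically. Their total over a
turn is positive. By starting at a point where the partial sums are least, we may assume that
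$S_j=g'_1+\dots+g'_j\ge0$ for all $j\ge0$.

Choose $0<y_0<\min\{U,f_X-\Delta\}$, and put $y_j=\min\{U,\,y_{j-1}+g'_j\}$. Then $y_j$ is the least of the numbers
$y_0+S_j$ and $U+S_j-S_u$ for $1\le u\le j$. So $0<y_j\le U$. Let $N$ be the first index with $y_N=U$. It is at most
the first $j$ with $S_j\ge U$, which gives the bound.

Give $t_j$ the score $y_j$, and let her list $a_j-1$ pads before $e_j$ and $e_{j+1}$. For $1\le j\le N$, give $e_j$
the schedule $b_j$. Since $y_j-y_{j-1}<g_j$, college $e_j$ prefers $t_{j-1}$ to $t_j$. College $e_0$ prefers $X$ to
$t_0$, and $e_{N+1}$ prefers $t_N$ to $Y$, because the score differences exceed $\Delta$.

Consider an R-stable matching. If $X$ holds a college that she prefers to $e_0$, then $t_0$ must hold $e_0$, which
would otherwise be vacant. In the same way $t_1$ holds $e_1$, and so on, and $Y$ holds $e_{N+1}$. Otherwise $X$ must
hold $e_0$, being its favorite. Then $t_0$ holds $e_1$, being its favorite, and so on. At rest, the applicant whom
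$e_j$ does not hold has a better match. When the relay is shifted, every $e_j$ holds its favorite.
\end{proof}

We call $e_0$ the \emph{entry} and $e_{N+1}$ the \emph{exit} of the relay. The proof used stability only at pads and
relay colleges, so the lemma also applies when some other college misreports.

\medskip
\noindent\emph{Part (i).}
In the given market, delete all pairs that are not mutually acceptable, and then all students with empty lists. This
does not affect the stable matchings. Keep the colleges and their quotas. Replace each student $u$, with list
$w_1,\dots,w_\ell$, by copies $u_1,\dots,u_\ell$. For $j<\ell$, join $X=u_j$ to $Y=u_{j+1}$ by a relay with
$U=F/2+\Delta$. Copy $u_j$ lists
\[
 \text{the exit of the relay from }u_{j-1},\qquad w_j,\qquad\text{the entry of the relay to }u_{j+1}.
\]
For $u_1$ the first item is a pad, and for $u_\ell$ the third item is omitted.

Every applicant to an original college lists it second, so that college ranks by score. Each copy applies to just one
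original college. We can therefore choose the copies' scores in $(\Delta,F/2)$ to reproduce all the original rankings.
These scores satisfy the hypotheses of Lemma~\ref{lem:relay}, and each list entry costs a bounded number of new agents.

Consider an R-stable matching. Copy $u_1$ does not hold her first choice. By Lemma~\ref{lem:relay}, $u_{j+1}$ holds her
first choice exactly when $u_j$ holds her first or second choice. Hence there is a unique
$j(u)\in\{1,\dots,\ell+1\}$ such that:
\begin{itemize}
\item a copy $u_j$ with $j<j(u)$ holds her third choice, or is unmatched if $j=\ell$;
\item the copy $u_{j(u)}$, if it exists, holds $w_{j(u)}$;
\item a copy $u_j$ with $j>j(u)$ holds her first choice.
\end{itemize}
The relay from $u_j$ is shifted exactly when $j<j(u)$. Assign $u$ to $w_{j(u)}$, or leave $u$ unmatched if
$j(u)=\ell+1$. This is a bijection between matchings of the form just described, with pads holding their fillers, and
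matchings of the given market.

In a matching of this form, no pad or relay college is in a blocking pair. Copy $u_j$ prefers $w_j$ to her match exactly
when $j<j(u)$, that is, when $u$ prefers $w_j$ to her match. So $(u_j,w_j)$ blocks exactly when $(u,w_j)$ does, and
R-stable matchings correspond to stable matchings. Raising $j(u)$ makes all copies of $u$ and all students in their relays
weakly worse off, and at least one copy strictly worse off. The bijection is therefore an order isomorphism.

\medskip
\noindent\emph{Part (ii).}
Let $c$ have one seat and schedule $b^*$. Take three students:
\begin{itemize}
\item $X$ has score $\Delta+\varepsilon$ and lists $L-2$ pads, then $c$, then the entry of a relay from $X$ to $Y$;
\item $Y$ has score $F-\Delta-\varepsilon$ and lists the exit of that relay, then $c$;
\item $z$ has score $\varepsilon/2$ and lists a pad, then $c$.
\end{itemize}
The relay uses $U=F-\varepsilon/2$. The true ranking of $c$ is $Y,X,z$. The matching with $X$ at $c$, the relay at rest
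and $z$ unmatched is R-stable. It gives $X$ her best college other than a pad, so the outcome assigns $X$ to $c$.

Since $b^*(2)>b^*(L-1)$, the report $\alpha_c=1$ gives the ranking $Y,z,X$. Now $X$ cannot hold $c$, as $z$ would block.
So the relay is shifted, and $c$ receives $Y$. \qed

\section{Proof of Corollary \ref{cor}}\label{app:cor}
(i) If $L\le3$, shift each schedule so that $b_c(2)=0$, and take all thresholds equal to zero. For a common schedule $b$,
take $\varphi_a=b(a)$. In both cases Property~\ref{prop:inter}(i) applies.

For the other parts, note that when $\Delta<F$, condition (a) forces every two schedules to interlace. This is
Property~\ref{prop:inter}(ii) with $|K|=2$, since $L\le m$.

(ii) Let $\lambda^+$ and $\lambda^-$ be the largest and smallest slopes. The loop that pairs the steepest schedule with
rank $L-1$ and the flattest with rank $1$ has total $(L-3)\lambda^+-(L-1)\lambda^-$. So the inequality is necessary, by
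Lemma~\ref{lem:pot}.

Conversely, assume the inequality, and shift the schedules to $\lambda_c\,(\frac{L+1}{2}-r)$. They interlace provided
that $\lambda_c u\ge\lambda_{c'}(u-1)$ for all $c,c'$ and all $u\in[-\frac{L-3}{2},\frac{L-1}{2}]$. This is clear for
$0\le u\le1$. For $u>1$ it follows from $\frac{u-1}{u}\le\frac{L-3}{L-1}$. For $u<0$ it follows from
$\frac{|u|}{|u|+1}\le\frac{L-3}{L-1}$.

(iii) Suppose that two schedules interlace. Each band contains two ranks $a$ and $a+1$, so both shifted schedules equal
$\varphi_a$ on that band. Hence the two schedules differ by a constant. The converse follows from (i). \qed

\end{document}
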